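# Every Compact Convex Set is a Face of the Set of Quantum Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlations of a bipartite Bell experiment form the joint numerical range of finitely many elements of a C\*-algebra, and semidefinite hierarchies approximate this convex body from outside. We determine which shapes its faces can have. Every nonempty compact convex subset of $\mathbb R^n$ is affinely isomorphic to an exposed face of the quantum set with $O(\sqrt n)$ binary measurements per party. This number does not depend on the set and is optimal up to a constant factor. The closed tensor product model and the commuting operator model can be made to cut out any prescribed nested pair of sets, and the face can be placed in the interior of the no-signalling polytope. Rational data give exactly the sets that some algorithm approximates from outside.

## I. Introduction

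Many questions in quantum information ask for the minimum of an observable over the states of a C\*-algebra that is fixed by the rules of an experiment. Koßmann, Schwonnek and Steinberg [1] call such a problem a C\*-SDP. They point out that it depends on the algebra only through a finite-dimensional convex set, the joint numerical range of the observables involved. Hierarchies such as NPA [2] are outer approximations of this set, whose exact shape is usually unknown. If the algebra may be chosen freely, every compact convex set $K$ occurs, since one can take $C(K)$. The question is which shapes the algebra of one fixed experiment produces.

For a Bell experiment this question goes back to Tsirelson [3]. With two binary measurements per party there are already flat faces and non-exposed points [4], but the set is semialgebraic and its extreme points are classified [5]. In larger scenarios the finite-dimensional correlations are not closed [6, 7], their closure differs from the commuting operator set [8], and membership is undecidable [9]. Gao, Ji and Liu [10] recently showed that the set is neither semialgebraic nor semianalytic. These results leave open which convex sets occur as the set of optimizers of a Bell inequality.

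In this work we show that all of them do. There is a constant $C$ such that, with $N\ge C\sqrt n$ binary measurements per party, a single one-parameter family of Bell inequalities exposes an affine copy of every nonempty compact convex subset of $\mathbb R^n$ (Theorem 8). In particular, one Bell scenario has every planar convex body as a face. The quantum set has dimension $N^2+2N$, so the order $\sqrt n$ cannot be improved.

This is a universality theorem in the sense of Mnëv [11]. Its closest relative is due to Chazottes, Gambaudo, Hochman and Ugalde [12], who obtain computable convex sets as projections of faces of sets of translation-invariant marginals. Like them we use shifts of finite type. Storing arbitrary data in the digits of a density appears in work on graph limits [13], and coding real numbers by balanced sequences appears in Kari's tilings [14]. Encoding groups in Bell experiments goes back to Slofstra [6].

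To obtain the face itself, and not only a projection of it, the experiment must verify an infinite computation while its statistics reveal nothing but the desired point. Correlations that hide what they verify are known from zero-knowledge proofs [15, 16]; see also [17]. We need a version that reveals prescribed expectation values, has linear size, and gives an exposed face.

## II. Preliminaries and introductory example

Let $\mathcal A_N$ be the universal unital C\*-algebra generated by projections $P_1,\dots,P_N,Q_1,\dots,Q_N$ with $[P_i,Q_j]=0$. The *correlation* of a state $\omega$ is
$$\big(\omega(P_i),\ \omega(Q_j),\ \omega(P_iQ_j)\big)_{i,j}\in\mathbb R^{N^2+2N}.$$
All correlations form the compact convex set $C_{qc}(N)$. The closure of those coming from finite-dimensional tensor product models is $C_{qa}(N)$.

A *Bell functional* is a real affine function $\beta$ of the correlation. We write $\beta\ge0$ if it is nonnegative on $C_{qc}(N)$. Its zero sets in $C_{qc}(N)$ and $C_{qa}(N)$ are then denoted by $F_{qc}(\beta)$ and $F_{qa}(\beta)$. When nonempty, they are exposed faces.

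A *tracial algebra* is a von Neumann algebra with a faithful normal tracial state $\tau$. It is *embeddable* if it has a trace-preserving embedding into the ultrapower $\mathcal R^{\mathcal U}$ of the hyperfinite II$_1$ factor. This property passes to matrix algebras and to nonzero corners with the normalized trace.

We start with an example in which a product relation is enforced without being visible. Let $E_1,E_2,E_3$ be mutually orthogonal projections, and let $X_{vw}$ be selfadjoint for $v<w$. Consider
$$\tfrac12(E_v+E_w+X_{vw}),\qquad \tfrac12(E_v+E_w-X_{vw}),\qquad \tfrac15(E_v+4E_w+2X_{vw}).\tag{1}$$
The first two operators are projections exactly when $X_{vw}^2=E_v+E_w$. The third is then a projection exactly when $\frac35(E_w-E_v)+\frac45X_{vw}$ squares to $E_v+E_w$, that is, when $X_{vw}$ anticommutes with $E_w-E_v$. So all three are projections if and only if
$$X_{vw}=U_{wv}+U_{wv}^*,$$
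where $U_{wv}=E_wX_{vw}E_v$ is a partial isometry from $E_v$ onto $E_w$.

Assume this for all three pairs. Put $E=E_1+E_2+E_3$ and $X=X_{12}+X_{23}+X_{13}$. The operator
$$\tfrac13(E+X)\tag{2}$$
is a projection exactly when $X^2=2E+X$. Comparing blocks, this says $U_{31}=U_{32}U_{21}$. Yet the traces of products of two of the operators $E_v,X_{vw}$ do not involve the partial isometries: distinct operators are orthogonal, and $\tau(X_{vw}^2)=2\tau(E_1)$.

We will use four known results.

**(F1)** [18, 19] Call a correlation *synchronous* if $\omega((P_i-Q_i)^2)=0$ for all $i$. The synchronous points of $C_{qc}(N)$ are exactly the points $(\tau(p_i),\tau(p_j),\tau(p_ip_j))$ with projections $p_i$ in a tracial algebra. Such a point lies in $C_{qa}(N)$ if and only if the algebra can be chosen embeddable.

**(F2)** [20] For every rational $\alpha\in[\frac32,\frac72]$, some matrix algebra contains five projections with sum $\alpha1$.

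**(F3)** [21, 22], building on [23]. A *subshift* is a closed shift-invariant subset of $\Sigma^{\mathbb Z^d}$, with $\Sigma$ finite. It is *effective* if it is defined by a recursively enumerable list of forbidden patterns, and *of finite type* if a finite list suffices. For every effective $Z\subset\Sigma^{\mathbb Z}$, some $\mathbb Z^2$-shift of finite type is mapped, letter by letter, onto the set of configurations whose rows are all equal and belong to $Z$.

**(F4)** [8]; see [19, 24] for this formulation. There are finite index sets and a set $\mathcal L$ of quadruples such that the relations
$$\textstyle\sum_a E_{xa}=1\ \text{ for all }x,\qquad E_{xa}E_{yb}=0\ \text{ for }(x,a,y,b)\in\mathcal L$$
can be solved by projections in a tracial algebra, but not in an embeddable one.

Section III introduces systems of relations between unitaries. Section IV turns them into faces and proves the main theorem. Section V draws consequences for the hierarchy, and Section VI moves the faces into the interior of the no-signalling polytope.

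## III. Relations in tracial algebras

### A. Linear relations between projections

The following standard argument is the one behind [7, 25].

**Proposition 1.** *Let $L_1,L_2,\dots$ be finitely many real affine forms in $N$ variables. There is a Bell functional $\beta\ge0$ such that $F_{qc}(\beta)$ consists of the points in (F1) whose projections satisfy $L_k(p)=0$ for all $k$. The same holds for $F_{qa}(\beta)$ with embeddable algebras. The coefficients of $\beta$ are rational polynomials in those of the $L_k$.*

*Proof.* Let $\Lambda$ be one plus the sum of the squares of all coefficients. Put
$$\delta=\sum_i\omega\big((P_i-Q_i)^2\big),\qquad \beta=\sum_k\omega\big(L_k(P)L_k(Q)\big)+\Lambda\delta .\tag{3}$$
Both are Bell functionals. The identity $4xy=(x+y)^2-(x-y)^2$ for commuting $x,y$ and the Cauchy–Schwarz inequality give
$$\beta\ge\delta+\tfrac14\sum_k\omega\big((L_k(P)+L_k(Q))^2\big).\tag{4}$$
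So $\beta\ge0$, and its zeros are synchronous. At a synchronous point, $\beta=\sum_k\tau(L_k(p)^2)$ for every tracial realization $p$. Now use (F1) and the faithfulness of $\tau$. ∎

### B. Systems of unitaries

**Definition 2.** A *system* $\mathcal S$ consists of finitely many variables and the following finite data:

1. nonempty group words in the variables, which are required to equal $1$;
2. *visible tuples*, each consisting of distinct group words;
3. for each visible tuple $(w_1,\dots,w_m)$, a possibly empty list of equations $\sum_j\alpha_jw_j=0$ with real coefficients.

Its *size* is the number of variables plus the sum of $1+|w|$ over the words listed in 1 and 2.

A *solution* assigns unitaries in a tracial algebra to the variables so that 1 and 3 hold. Its *profile* is the list of all numbers $\operatorname{Re}\tau(w^*w')$, where $w\ne w'$ lie in a common visible tuple. We write $\Pi_{qc}(\mathcal S)$ for the set of all profiles, and $\Pi_{qa}(\mathcal S)$ for those from embeddable algebras.

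Product relations are thus invisible in the profile, while a linear relation reveals a Gram matrix. We will only use linear relations whose Gram matrix is known in advance.

### C. Examples of systems

**Example 3 (Boolean constraints).** A *bit* is a unitary $u$ with $1+u+u^2=0$. Its spectrum lies in $\{\zeta,\bar\zeta\}$, where $\zeta=e^{2\pi i/3}$. We force a word $w$ to be a bit by imposing this equation on the visible tuple $(1,w,w^2)$. The resulting profile entries all equal $-\frac12$.

The systems we build contain a reference bit $r$ that commutes with every variable. For a bit $u$ commuting with $r$, there is a unique projection $[u]$ with
$$u=r+(r^*-r)[u].$$
We call it the *value* of $u$. Thus $[r]=0$ and $[u^{-1}]=1-[u]$. Since $|r^*-r|^2=3$, any two such bits satisfy
$$\operatorname{Re}\tau(u^*v)=1-\tfrac32\,\tau\big(([u]-[v])^2\big).\tag{5}$$

For commuting bits $u,v,w$, the product $uvw$ is a bit exactly when their joint values are never all equal. Write NAE for this condition. A clause $x\vee y\vee z$ holds if and only if some $t$ satisfies $\mathrm{NAE}(x,y,t)$ and $\mathrm{NAE}(\neg t,z,0)$. Every set $\mathcal C\subset\{0,1\}^m$ is described by such clauses with auxiliary variables. We represent these variables by new bits and let all bits involved commute.

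In this way we can require that the values of $m$ given bits commute and have joint spectrum in $\mathcal C$. Conversely, such values extend to a solution in the same algebra, by choosing the auxiliary values as functions of the given ones. Only constants are added to the profile.

**Example 4 (Prescribing a trace).** This is the correlation of [7], written as a system. Let $u_1$ be a bit and let $t\in[\frac3{10},\frac7{10}]$. Add bits $u_2,\dots,u_5$. For each permutation $\sigma$ of $\{1,\dots,5\}$, add a variable $V_\sigma$ with $V_\sigma u_iV_\sigma^{-1}=u_{\sigma(i)}$. On the visible tuple $(r,r^{-1},u_1,\dots,u_5)$ impose
$$u_1+\dots+u_5=5(1-t)\,r+5t\,r^{-1}.$$
This is equivalent to $\sum_i[u_i]=5t$. By symmetry, $\tau([u_i])=t$ and $\tau([u_i][u_j])=t(5t-1)/4$ for $i\neq j$. By (5), the new profile entries depend on $t$ alone.

Conversely, suppose that $r=\zeta1$ and $\tau([u_1])=t$ in a II$_1$ factor containing $\mathcal R^{\mathcal U}$ unitally. Apply (F2) to rationals tending to $5t$, and take the direct sum over all orderings of the five projections. In $\mathcal R^{\mathcal U}$ this gives five projections with sum $5t$, together with unitaries that permute them. Projections of equal trace in a II$_1$ factor are unitarily equivalent, so we may conjugate the first one to $[u_1]$. Hence the new relations can be solved.

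## IV. Construction of the faces

### A. From a system to a face

**Lemma 5 (Fundamental Lemma).** *There is a constant $C_0$ with the following property. For every system $\mathcal S$ and every $N\ge C_0\operatorname{size}(\mathcal S)$, there are a Bell functional $\beta\ge0$ with $N$ measurements per party and an injective rational affine map $\phi$ such that*
$$F_{qc}(\beta)=\phi(\Pi_{qc}(\mathcal S)),\qquad F_{qa}(\beta)=\phi(\Pi_{qa}(\mathcal S)).$$
*The coefficients of $\beta$ are rational polynomials in those of the linear equations of $\mathcal S$.*

*Proof.* We place the introductory example on a graph whose only parallel edges come from visible tuples.

*The graph.* Start with a vertex $o$. For each variable attach an oriented cycle of length three at $o$, using two new vertices. Each word now defines a closed walk at $o$, where we compose walks from right to left. For each visible tuple $(w_1,\dots,w_m)$, ordered so that $w_1$ is shortest, add one new vertex and $m$ parallel edges $e_1,\dots,e_m$ from $o$ to it.

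Consider the closed walks given by the words required to equal $1$, and by the identities
$$e_1^{-1}e_j=w_1^{-1}w_j\qquad(2\le j\le m).\tag{6}$$
Each has length at least three. For such a walk, with vertices $v_0,v_1,\dots,v_\ell=v_0$, add new vertices $a_1,\dots,a_\ell$ and $z$, with indices modulo $\ell$. Join $a_i$ to $v_{i-1}$, $v_i$, $a_{i+1}$ and $z$. Mark the triangles
$$(v_{i-1},v_i,a_i),\qquad(a_i,v_i,a_{i+1}),\qquad(a_i,a_{i+1},z),$$
where the first uses the $i$-th edge of the walk. This glues a disc along the walk. It creates no parallel edges, because $v_{i-1}\neq v_i$ and $\ell\ge3$. The graph is connected and has $O(\operatorname{size}\mathcal S)$ vertices, edges and marked triangles. Let $V$ be its vertex set.

*The measurements.* Take a projection $E_v$ for each vertex, the three projections (1) for each edge $e$, and the projection (2) for each marked triangle. Here $X_e$ is the difference of the first two projections in (1). So the requirement that the projections have these forms is a list of rational linear relations.

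Add the relation $\sum_vE_v=1$, which makes the $E_v$ mutually orthogonal. For each equation $\sum_j\alpha_jw_j=0$, add $\sum_j\alpha_jX_{e_j}=0$. Set all unused projections to zero, and let $\beta$ be given by Proposition 1.

*From projections to a solution.* Suppose these relations hold in a tracial algebra $M$. By Section II, each oriented edge $e$ from $v$ to $w$ carries a partial isometry $U_e$ from $E_v$ onto $E_w$. In particular $\tau(E_v)=1/|V|$. The product around each marked triangle is trivial, and hence so is the product around each walk that bounds one of the discs.

The products around the initial cycles are therefore unitaries in $E_oME_o$ that satisfy the product relations. By (6), $U_{e_j}=U_{e_1}w_1^*w_j$. So $\sum_j\alpha_jX_{e_j}=0$ is equivalent to $\sum_j\alpha_jw_j=0$. We have obtained a solution in $E_oME_o$, with trace $\tau_o=|V|\tau$.

Two distinct operators among the $E_v,X_e$ are orthogonal with respect to $\tau$, unless they belong to parallel edges. Moreover,
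$$\tau(E_v^2)=\frac1{|V|},\qquad\tau(X_e^2)=\frac2{|V|},\qquad \tau(X_{e_i}X_{e_j})=\frac2{|V|}\operatorname{Re}\tau_o(w_i^*w_j).$$
The identity and all measurements are fixed rational combinations of the $E_v,X_e$. So the correlation is a fixed rational affine function $\phi$ of the profile. The $X_e$ are in turn combinations of measurements, so $\phi$ has a linear left inverse.

*From a solution to projections.* Take a solution in $M$. Label one edge of each initial cycle by its variable and the other two by $1$. Label $e_j$ by $w_j$.

For a walk bounding a disc, let $g_i$ be the product of the first $i$ labels, so that $g_\ell=g_0=1$. Label the edges from $a_i$ and from $a_{i+1}$ to $v_i$ by $g_i$, and the other new edges by $1$. Every marked triangle now has trivial product.

In $M_{|V|}(\mathbb C)\otimes M$ put $E_v=|v\rangle\langle v|\otimes1$. For an edge from $v$ to $w$ with label $g$, put $X_e=|w\rangle\langle v|\otimes g+|v\rangle\langle w|\otimes g^*$. All relations hold, and we recover the given solution. Both passages preserve embeddability. ∎

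### B. Shifts of finite type as systems

Example 3 can impose the local rules of a shift of finite type. A classical configuration also requires that distant sites commute, which amounts to infinitely many relations. Baumslag [26] showed that such families can follow from finitely many relations in a larger group. We need an enlargement that is compatible with every invariant measure, and we obtain it from a one-time pad.

For commuting unitaries $S_1,S_2$ and $g\in\mathbb Z^2$, write $S^g=S_1^{g_1}S_2^{g_2}$. All measures below are probability measures.

**Proposition 6.** *Let $\Omega\subset(\{0,1\}^q)^{\mathbb Z^2}$ be of finite type. There is a system with constant profile, containing bits $y_1,\dots,y_q$ and commuting variables $S_1,S_2$, with these properties.*

1. *In every solution the projections $S^g[y_\alpha]S^{-g}$ commute, and their joint law under $\tau$ is an invariant measure on $\Omega$.*
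2. *Every invariant measure on $\Omega$ arises from a solution in $\mathcal R^{\mathcal U}$ with $r=\zeta1$.*

*Proof.* For $\nu=1,2$, add variables $y_{1,\nu},\dots,y_{q,\nu}$ and $T_{1,\nu},T_{2,\nu}$. Impose the following relations:

- (a) $y_\alpha=y_{\alpha,1}\,y_{\alpha,2}$;
- (b) for each $\nu$, the variables $S_1,S_2,T_{1,\nu},T_{2,\nu}$ commute;
- (c) $T_{j,\nu}^{-1}S_j$ commutes with $y_{\alpha,\nu}$;
- (d) each $y_{\alpha'}$ commutes with all $y_{\alpha,\nu}$ and all $T_{j,\nu}$.

Using Example 3, also impose the rules of $\Omega$ on the bits $S^gy_\alpha S^{-g}$, for $g$ in one sufficiently large square.

By (b) and (c), $S^gy_{\alpha,\nu}S^{-g}=T_\nu^g\,y_{\alpha,\nu}T_\nu^{-g}$. By (d), this commutes with every $y_{\alpha'}$. By (a), so does $S^gy_\alpha S^{-g}$. Hence all translates commute. Their joint law is invariant because $\tau$ is a trace. It obeys the rules in one square, and therefore everywhere. This proves 1.

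For 2, let $x$ have the given law, and let $z_1$ be independent of $x$ and uniform on $G=(\mathbb Z_3^q)^{\mathbb Z^2}$. Put $\xi=\mathbf 1+x\in G$, where $\mathbf 1$ has all entries equal to one, and put $z_2=\xi-z_1$. Then $z_2$ is also uniform and independent of $\xi$.

Let $S_j$ shift $\xi,z_1,z_2$ in direction $j$. Let $T_{j,\nu}$ fix $\xi$ and shift $z_\nu$. These maps preserve the joint law. In the coordinates $(\xi,z_1)$ they are
$$S_j=\begin{pmatrix}\sigma_j&0\\0&\sigma_j\end{pmatrix},\qquad T_{j,1}=\begin{pmatrix}1&0\\0&\sigma_j\end{pmatrix},\qquad T_{j,2}=\begin{pmatrix}1&0\\1-\sigma_j&\sigma_j\end{pmatrix},$$
where $\sigma_1,\sigma_2$ are the shifts of $G$. As triangular matrices over a commutative ring, they generate a solvable group $\Gamma$. So $L^\infty(G\times G)\rtimes\Gamma$ is hyperfinite [27], and hence embeddable.

In this algebra take the unitaries implementing the maps above, together with $r=\zeta1$, $y_\alpha=\zeta^{\xi_\alpha(0)}$ and $y_{\alpha,\nu}=\zeta^{z_{\nu,\alpha}(0)}$. Then (a)–(d) hold and $[y_\alpha]=x_\alpha(0)$. Example 3 supplies the remaining variables. ∎

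### C. One shift of finite type for all subshifts

Put $\Theta=[\frac35,\frac7{10}]$. For $\theta\in\Theta$, both $\theta$ and $\theta^2$ are admissible values of $t$ in Example 4.

**Proposition 7.** *There are a shift of finite type $\Omega\subset(\{0,1\}^q)^{\mathbb Z^2}$, whose first four layers we call $b,c,f,s$, and subshifts $Y_\theta\subset(\{0,1\}^2)^{\mathbb Z}$ for $\theta\in\Theta$, with these properties.*

1. *Every subshift of $(\{0,1\}^2)^{\mathbb Z}$ equals some $Y_\theta$. If it is effective, $\theta$ can be chosen rational.*
2. *Consider the invariant measures on $\Omega$ with $\mathbb E\,b_0=\theta$ and $\mathbb E\,c_0=\theta^2$. The laws that they induce on a row of $(f,s)$ are exactly the invariant measures on $Y_\theta$.*

*Proof.* We first define open sets $O_1,O_2,\dots$. For this purpose only, identify $\Theta$ with $[0,3]$ by a rational affine map. Let $O_m$ be the union of:

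- the open $3^{-m}$-neighbourhoods of those stage-$m$ intervals of the middle-thirds Cantor set whose $m$-th digit is $2$;
- the intervals $(2+\frac1{j+1},\,2+\frac1j)$ for which $m$ belongs to the $j$-th recursively enumerable set.

These rational intervals can be listed by an algorithm, uniformly in $m$. Every set $A$ of positive integers equals $\{m:\theta\in O_m\}$ at the point $\sum_{m\in A}2\cdot3^{-m}$. The $j$-th recursively enumerable set is also obtained at every rational point of the $j$-th interval.

List the finite words over $\{0,1\}^2$ as $w_1,w_2,\dots$, and let $Y_\theta$ forbid the words $w_m$ with $\theta\in O_m$. This gives 1.

Let $Z$ consist of the sequences $(b,c,f,s)$ for which some $\theta\in\Theta$ satisfies $(f,s)\in Y_\theta$ and
$$\Big|\sum_{x\in I}b_x-\theta|I|\Big|\le1,\qquad\Big|\sum_{x\in I}c_x-\theta^2|I|\Big|\le1\tag{7}$$
for all finite intervals $I\subset\mathbb Z$. This $\theta$ is unique, and we call it the *slope*.

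We claim that $Z$ is an effective subshift. For a finite word $w$, let $B(w)$ be the set of $\theta$ for which one of these conditions fails inside $w$. It is a union of open rational intervals that can be listed from $w$. By compactness, the words with $\Theta\subset B(w)$ are recursively enumerable. A sequence avoids all of them exactly when the decreasing compact sets $\Theta\setminus B(w)$, for its central subwords $w$, have a common point. This is membership in $Z$.

Apply (F3) to $Z$. Code the resulting alphabet by bit strings whose first four bits give the image letter. This defines $\Omega$.

Under an invariant measure on $\Omega$, the slope is a random variable. By (7), its first two moments are $\mathbb E\,b_0$ and $\mathbb E\,c_0$. If these are $\theta$ and $\theta^2$, the slope is almost surely $\theta$. So the rows of $(f,s)$ lie in $Y_\theta$.

Conversely, (7) holds for $b_x=\lfloor(x+1)\theta\rfloor-\lfloor x\theta\rfloor$ and the analogous $c$. So the compact invariant set of configurations with slope $\theta$ maps onto $Y_\theta$. Lift a given invariant measure on $Y_\theta$ to any measure on this set. Average its translates over large squares and take a weak limit point. The result is an invariant lift. ∎

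### D. The universal family of Bell inequalities

A closed subset of $\mathbb R^n$ is *effectively closed* if an algorithm lists open balls, with rational centres and radii, whose union is its complement. We can now state the main theorem.

**Theorem 8 (Universality).** *There is a constant $C$ such that the following holds for all $n\ge1$ and $N\ge C\sqrt n$. There is a family of Bell functionals $\beta_\theta\ge0$, $\theta\in\Theta$, with $N$ binary measurements per party and with coefficients in $\mathbb Q[\theta]$. For all compact convex sets $K_0\subseteq K_1\subset\mathbb R^n$, there are $\theta\in\Theta$ and an injective affine map $\iota:\mathbb R^n\to\mathbb R^{N^2+2N}$ with*
$$F_{qa}(\beta_\theta)=\iota(K_0),\qquad F_{qc}(\beta_\theta)=\iota(K_1).$$
*If $K_0$ and $K_1$ are effectively closed, then $\theta$ and $\iota$ can be chosen rational.*

*Proof.* Put $k=\lceil\sqrt{n+1}\,\rceil\le2\sqrt n$, $D=k^2$ and $\ell=2D+1$.

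*The system.* Apply Proposition 6 to the shift $\Omega$ of Proposition 7. Denote the first four bits by $\mathsf b,\mathsf c,\mathsf f,\mathsf s$. We obtain a system $\mathcal S_\theta$ by adding three parts.

- (a) Two copies of Example 4, which force $\tau([\mathsf b])=\theta$ and $\tau([\mathsf c])=\theta^2$.
- (b) Bits $g_{xa}$ indexed as in (F4), with the Boolean constraints $\sum_a[g_{xa}]=[\mathsf f]$ for all $x$, and $[g_{xa}][g_{yb}]=0$ for $(x,a,y,b)\in\mathcal L$.
- (c) A variable $W=S_1^k$, and variables $\mathsf s_x$ for $x\in J=\{0,1,\dots,k\}\cup\{2k,3k,\dots,k^2\}$, with
$$\mathsf s_0=\mathsf s,\qquad\mathsf s_x=S_1\mathsf s_{x-1}S_1^{-1}\ \ (1\le x\le k),\qquad\mathsf s_{jk}=W\mathsf s_{(j-1)k}W^{-1}\ \ (2\le j\le k).$$
The tuple $(\mathsf s_x)_{x\in J}$ is visible and carries no linear equation.

Only part (c) depends on $n$, so $\mathcal S_\theta$ has size $O(k)$. Lemma 5 gives $\beta_\theta$ for all $N\ge C\sqrt n$. Note that $\mathsf s_x=S_1^x\mathsf sS_1^{-x}$, and that the positive differences of elements of $J$ are exactly $1,\dots,D$.

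*The choice of $\theta$.* After an injective rational affine map, we may assume that $K_1$ lies in the simplex $\Delta$ of probability vectors $\pi=(\pi_1,\dots,\pi_D)$. Call a sequence $(d_j)_{j\in\mathbb Z}$ in $\{1,\dots,D\}$ *$\pi$-regular* if
$$\big|\#\{j\in I:d_j=d\}-\pi_d|I|\big|\le D$$
for all $d$ and all finite intervals $I$.

Such sequences exist. Start from the zero vector in $\mathbb R^D$. At each step add $\pi$, choose a positive coordinate $d_j$, and subtract one from it. The coordinates then sum to zero and exceed $-1$, so they stay in $(-1,D-1]$. This gives a one-sided regular sequence, and compactness gives a two-sided one.

Let $B_d$ be the binary word of length $\ell$ with ones exactly at positions $0$ and $d$. Let $Y$ consist of the pairs $(f,s)$ with the following properties:

- $f$ is constant, say equal to $i\in\{0,1\}$;
- $s$ is a translate of $\cdots B_{d_{-1}}B_{d_0}B_{d_1}\cdots$, where $(d_j)$ is $\pi$-regular for some $\pi\in K_i$.

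Since $K_0$ and $K_1$ are compact, $Y$ is a subshift. Choose $\theta$ with $Y_\theta=Y$.

Ones in different blocks are more than $D$ apart. Along a point of $Y$, the averages of $s_x$ and of $s_xs_{x+d}$ therefore tend to $2/\ell$ and $\pi_d/\ell$, for $1\le d\le D$. By dominated convergence and convexity, every invariant measure $\mu$ on $Y$ satisfies
$$\mathbb E_\mu s_0=2/\ell,\qquad\pi(\mu):=\big(\ell\,\mathbb E_\mu s_0s_d\big)_{d=1}^D\in K_1.$$
If $f=0$ almost surely, then $\pi(\mu)\in K_0$.

Conversely, fix $\pi\in K_i$. The points of $Y$ with $f=i$ that come from $\pi$-regular sequences form a nonempty subshift. Any invariant measure $\mu$ on it has $\pi(\mu)=\pi$.

*Every solution gives a point of $K_1$.* By part (a) and Propositions 6 and 7, a solution of $\mathcal S_\theta$ determines an invariant measure $\mu$ on $Y$. By (5), distinct $x,y\in J$ satisfy
$$\operatorname{Re}\tau(\mathsf s_x^*\mathsf s_y)=1-\frac{6-3\,\pi(\mu)_{|x-y|}}{\ell}.$$
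All other profile entries depend on $\theta$ alone. So the profile equals $\rho(\pi(\mu))$ for a fixed affine map $\rho$. This map is injective, because $|x-y|$ takes all values $1,\dots,D$.

Suppose that the solution lies in an embeddable algebra $M$. Then $[\mathsf f]=0$, since otherwise part (b) would solve the relations of (F4) in the embeddable corner $[\mathsf f]M[\mathsf f]$. In this case $\pi(\mu)\in K_0$.

*Every point occurs.* Let $\pi\in K_i$, and choose $\mu$ with $f=i$ and $\pi(\mu)=\pi$. Propositions 7 and 6 realize a lift of $\mu$ in $\mathcal R^{\mathcal U}$, with $r=\zeta1$, $[\mathsf f]=i$ and the traces required in (a).

If $i=0$, stay in $\mathcal R^{\mathcal U}$ and put $[g_{xa}]=0$. If $i=1$, pass to the tracial free product of $\mathcal R^{\mathcal U}$ with an algebra solving (F4). This is a II$_1$ factor, and we put $[g_{xa}]=E_{xa}$. In both cases Examples 3 and 4 supply the auxiliary variables, and part (c) consists of definitions.

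We have shown that $\Pi_{qa}(\mathcal S_\theta)=\rho(K_0)$ and $\Pi_{qc}(\mathcal S_\theta)=\rho(K_1)$. Lemma 5 gives the two identities.

Finally, suppose that $K_0$ and $K_1$ are effectively closed. The admissible data ($i$, $\pi$, the sequence $(d_j)$ and the offset modulo $\ell$) then form an effectively closed subset of
$$\{0,1\}\times\Delta\times\{1,\dots,D\}^{\mathbb Z}\times\{0,\dots,\ell-1\}.$$
By compactness, as in Proposition 7, one can list the words that no admissible data produce. So $Y$ is effective, and $\theta$ can be chosen rational. Then $\rho$ and $\iota$ are rational. ∎

For $K_0=K_1$ one can omit part (b), so this case does not depend on (F4).

### E. A disc with spikes worked out

**Example 9.** On $\mathbb R/\mathbb Z$, put $h(t)=1/q$ if $t=p/q$ in lowest terms, and $h(t)=0$ if $t$ is irrational. Since $h$ is upper semicontinuous, the set
$$K=\operatorname{conv}\{(\cos2\pi t,\ \sin2\pi t,\ z):|z|\le h(t)\}$$
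is compact. The point $(\cos2\pi t,\sin2\pi t,0)$ is extreme in $K$ exactly when $t$ is irrational.

Apply Theorem 8 with $K_0=K_1=K$ and $N\ge C\sqrt3$. A point of a face is extreme in the face exactly when it is extreme in the whole set. So the extreme points of $C_{qc}(N)$, and those of $C_{qa}(N)$, meet an ellipse in a copy of the irrationals. By Baire's theorem they are not a countable union of closed sets. In contrast with the smallest scenario [5], the extremal correlations therefore cannot be parametrized by countably many continuous families with semialgebraic, or even $\sigma$-compact, parameter sets.

## V. Limits of the hierarchy

The proof of (4) writes $\beta_\theta$ as a sum of squares of degree one. So for $K_1\ne\emptyset$, the first level of the hierarchy already gives the exact minimum $0$. All the complexity lies in the set of minimizers. With rational data, these sets are as general as the output of any outer approximation algorithm.

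**Corollary 10.** *Let $K\subset\mathbb R^n$ be compact and convex, and let $N\ge C\sqrt n$. Then $K$ is effectively closed if and only if $\iota(K)=F_{qc}(\beta)$ for a rational Bell functional $\beta\ge0$ with $N$ measurements per party and an injective rational affine map $\iota$.*

*Proof.* One direction is Theorem 8. For the other, the NPA levels $R_1\supset R_2\supset\cdots$ are compact sets with computable semialgebraic descriptions over $\mathbb Q$. Their intersection is $C_{qc}(N)$ [2]. So $K$ is the intersection of the closed sets $\iota^{-1}(R_j\cap\{\beta=0\})$. By Tarski's decision procedure, we can list the rational open balls that miss one of them. ∎

The same shapes govern how Tsirelson bounds respond to perturbations.

**Corollary 11.** *Let $h:\mathbb R^n\to\mathbb R$ be concave and positively homogeneous, and let $N\ge C\sqrt n$. There are Bell functionals $\beta,\lambda_1,\dots,\lambda_n$ such that, for every $a\in\mathbb R^n$,*
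$$\min_{C_{qc}(N)}\Big(\beta+\varepsilon\sum_ia_i\lambda_i\Big)=\varepsilon\,h(a)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$
*The same holds for $C_{qa}(N)$.*

*Proof.* Write $h(a)=\min_{x\in K}\langle a,x\rangle$ with $K$ compact and convex. Apply Theorem 8 with $K_0=K_1=K$, and let $\lambda$ be an affine left inverse of $\iota$. Points of the face give the upper bound. Minimizers satisfy $\beta=O(\varepsilon)$, so they accumulate in the face. Together with $\beta\ge0$, this gives the lower bound. ∎

## VI. Faces without vanishing probabilities

Synchronous correlations, including those of [10], have outcomes of probability zero. They lie on the boundary of the no-signalling polytope. Universality does not depend on this.

**Theorem 12.** *There are constants $m\in\mathbb N$ and $\eta>0$ with the following property. If $N$ is multiplied by $m$ and real coefficients are allowed, the faces in Theorem 8 can be chosen so that every joint outcome of every pair of measurements has probability at least $\eta$ on them.*

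*Proof.* Let $L_k$ be the affine forms that define $\beta=\beta_\theta$ through Proposition 1. We replace each measurement by $m$ measurements, which are different for the two parties.

*Two lists of matrices.* Choose a finite set $\mathcal D$ of real $3\times3$ projections of ranks one and two with these properties:

- it contains the $E_v=|v\rangle\langle v|$ and the projections (1) and (2) for $X_{vw}=|v\rangle\langle w|+|w\rangle\langle v|$;
- it is closed under $x\mapsto1-x$;
- it is closed under conjugation by the rotation group of the icosahedron.

The differences of its elements span the space $\mathrm{Sym}_3$ of real symmetric matrices. For a generic rotation $O$,
$$\eta:=\min_{x,y\in\mathcal D}\tfrac13\operatorname{tr}(x\,OyO^T)>0.$$

List $\mathcal D\times\mathcal D\subset\mathrm{Sym}_3\oplus\mathrm{Sym}_3$ as $z_1,\dots,z_m$. Let $z_a'$ be $z_a$ conjugated by $O$ in both components. The icosahedral group acts absolutely irreducibly on traceless symmetric matrices. By Schur's lemma, the tensor $\sum_az_a\otimes z_a$, which is invariant under this group, is invariant under all rotations. So it equals $\sum_az_a'\otimes z_a'$. Hence there is an orthogonal matrix $V$ with $z_b'=\sum_aV_{ba}z_a$.

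*The functional.* Give the parties projections $A_{ia}$ and $B_{ib}$, for $i\le N$ and $a,b\le m$. Put $\tilde B_{ia}=\sum_bV_{ba}B_{ib}$. Since $\sum_a\tilde B_{ia}^2=\sum_bB_{ib}$, formula (3) with $(A,\tilde B)$ in place of $(P,Q)$ still defines a Bell functional $\beta'$ satisfying (4). We use affine forms that express the following conditions:

- (a) $A_{ia}=\Phi_i(z_a)$ for linear maps $\Phi_i$ on $\mathrm{Sym}_3\oplus\mathrm{Sym}_3$;
- (b) $\Phi(x):=\Phi_i(x,x)$ does not depend on $i$, and $\Phi(1)=1$;
- (c) the elements $p_i=\Phi_i(1,0)$ satisfy $L_k(p)=0$.

*Its zeros.* Suppose that $\beta'=0$ in a model with state vector $\psi$. Then $A_{ia}\psi=\tilde B_{ia}\psi$. For every word $w$ in the first party's operators,
$$\langle\psi,wA_{ia}\psi\rangle=\langle\tilde B_{ia}\psi,w\psi\rangle=\langle\psi,A_{ia}w\psi\rangle.$$
So $\psi$ defines a trace on that party's algebra. By (4), conditions (a)–(c) hold in the associated tracial algebra.

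The operator $\Phi_i(x,0)+\Phi_i(0,y)$ equals its square for all $x,y\in\mathcal D$. Taking differences in $x$ and in $y$ shows that $\Phi_i(x,0)$ and $\Phi_i(0,y)$ anticommute for all $x,y\in\mathrm{Sym}_3$. For $x=y=1$, this says that $p_i$ is a projection. An operator that anticommutes with a projection is annihilated by it. Hence $p_i$ commutes with the range of $\Phi$, and
$$\Phi_i(x,y)=p_i\Phi(x)+(1-p_i)\Phi(y).$$

The map $\Phi$ sends $\mathcal D$ to projections. By Section II, it extends to a unital \*-homomorphism of $M_3(\mathbb C)$. So the algebra has the form $M\otimes M_3(\mathbb C)$, with
$$\Phi_i(x,y)=p_i\otimes x+(1-p_i)\otimes y.\tag{8}$$

Since $B_{jb}\psi=\sum_aV_{ba}A_{ja}\psi$, the joint expectations are $\tau(\Phi_i(z_a)\Phi_j(z_b'))$. By (8), the new correlation is a fixed affine function $\phi'$ of the correlation of $p$, which lies in $F_{qc}(\beta)$. The map $\phi'$ is injective, because $(1,0)$ lies in the span of each list. Every outcome probability is a convex combination of the numbers $\frac13\operatorname{tr}(x\,OyO^T)$ with $x,y\in\mathcal D$, so it is at least $\eta$.

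Conversely, take projections $p_i$ with $L_k(p)=0$ in a tracial algebra, and define $\Phi_i$ by (8). Apply (F1) to the list of all $\Phi_i(z_a)$ and $\Phi_i(z_b')$. Keep the former for the first party and the latter for the second. This gives a zero of $\beta'$. Thus $F_{qc}(\beta')=\phi'(F_{qc}(\beta))$ and $F_{qa}(\beta')\supseteq\phi'(F_{qa}(\beta))$.

For the last inclusion, write $(1,0)=\sum_at_az_a$. Put $\hat A_i=\sum_at_aA_{ia}$ and $\hat B_i=\sum_at_a\tilde B_{ia}$. In every model with $\beta'=0$ we have
$$\hat A_i^2\psi=\hat A_i\psi=\hat B_i\psi=\hat B_i^2\psi .$$
By weak\* compactness of the state space, these equalities hold asymptotically along finite-dimensional models that approach a point of $F_{qa}(\beta')$. In those models, replace $\hat A_i$ and $\hat B_i$ by their spectral projections for $[\frac12,\infty)$. Since $|t-1_{t\ge1/2}|\le2|t^2-t|$, the vectors $\hat A_i\psi$ and $\hat B_i\psi$ change by $o(1)$. So the correlation of $p$ lies in $C_{qa}(N)$, and $F_{qa}(\beta')=\phi'(F_{qa}(\beta))$. ∎

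## VII. Conclusion

We have determined which solution sets a C\*-SDP can have when its algebra is that of a large fixed Bell experiment. Up to a constant fraction of the ambient dimension, compactness and convexity are the only restrictions on a face. Inclusion is the only relation between corresponding faces of $C_{qa}$ and $C_{qc}$.

The constant $C$ comes from a universal tiling and from (F4), and we have not estimated it. The theorems concern the closed correlation sets and make no claim about attainment in finite dimension or about robustness to noise. It remains open how many measurements are needed to obtain all planar convex bodies, and whether the cone of valid Bell inequalities is universal in the same sense.

## References

1. G. Koßmann, R. Schwonnek, J. Steinberg, *Hierarchies for semidefinite optimization in C\*-algebras*, arXiv preprint (September 2023).
2. M. Navascués, S. Pironio, A. Acín, New J. Phys. **10**, 073013 (2008).
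3. B. S. Tsirelson, Hadronic J. Suppl. **8**, 329 (1993).
4. K. T. Goh et al., Phys. Rev. A **97**, 022104 (2018).
5. V. Barizien, J.-D. Bancal, *Quantum statistics in the minimal Bell scenario*, Nat. Phys. **21** (2025).
6. W. Slofstra, Forum Math. Pi **7**, e1 (2019).
7. K. Dykema, V. I. Paulsen, J. Prakash, Commun. Math. Phys. **365**, 1125 (2019).
8. Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen, *MIP\* = RE*, arXiv:2001.04383.
9. H. Fu, C. A. Miller, W. Slofstra, Commun. Math. Phys. **406**, 96 (2025).
10. M. Gao, Z. Ji, C. Liu, *Quantum behaviors are not semialgebraic*, arXiv:2609.18865.
11. N. E. Mnëv, in Lecture Notes in Math. **1346**, 527 (Springer, 1988).
12. J.-R. Chazottes, J.-M. Gambaudo, M. Hochman, E. Ugalde, *On the finite-dimensional marginals of shift-invariant measures*, Ergodic Theory Dynam. Systems **32** (2012).
13. J. W. Cooper, D. Král', T. L. Martins, *Finitely forcible graph limits are universal*, Adv. Math. **340**, 819 (2018).
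14. J. Kari, Discrete Math. **160**, 259 (1996).
15. M. Coudron, W. Slofstra, *Complexity lower bounds for computing the approximately-commuting operator value of non-local games to high precision*, CCC 2019.
16. K. Mastel, W. Slofstra, *Two prover perfect zero knowledge for MIP\**, STOC 2024.
17. R. Chen, Y. Zhao, *A non-robust quantum correlation self-test*, arXiv:2609.25117.
18. V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, A. Winter, J. Funct. Anal. **270**, 2188 (2016).
19. S.-J. Kim, V. Paulsen, C. Schafhauser, J. Math. Phys. **59**, 032201 (2018).
20. S. A. Kruglyak, V. I. Rabanovich, Yu. S. Samoilenko, Funct. Anal. Appl. **36**, 182 (2002).
21. N. Aubrun, M. Sablik, Acta Appl. Math. **126**, 35 (2013).
22. B. Durand, A. Romashchenko, A. Shen, J. Comput. System Sci. **78**, 731 (2012).
23. M. Hochman, Invent. Math. **176**, 131 (2009).
24. C. Paddock, W. Slofstra, *Satisfiability problems and algebras of boolean constraint system games*, arXiv:2310.07901.
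25. L. Mančinska, J. Prakash, C. Schafhauser, Commun. Math. Phys. **405**, 221 (2024).
26. G. Baumslag, Proc. Amer. Math. Soc. **35**, 61 (1972).
27. A. Connes, Ann. of Math. **104**, 73 (1976).
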